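# The Computational Price of Differentially Private Domain Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We study private domain discovery as a first stage for $k$-hitting set. Each user holds at most $\Delta$ items from an unknown universe, and the goal is to publish a set of items that still contains a good solution. Without privacy, one publishes the union. Under $(\epsilon,\delta)$-differential privacy with polynomially small $\delta$, we show that the optimal additive loss is $\Theta(k\log(1/\delta)/\epsilon)$. Polynomial time suffices for this loss if the domain need only retain a fraction $\gamma<1-1/e$ of the optimum. For every $\gamma>1-1/e$, the optimal polynomial-time loss jumps to $\Theta(k\sqrt{\Delta\log(1/\delta)}/\epsilon)$, unless $\mathsf{NP}=\mathsf{RP}$. Noisy thresholding is therefore optimal among efficient algorithms, although it can be exponentially worse than the best private algorithm. Unless the polynomial hierarchy collapses, the lower bound extends to efficient private releases in any format, even when the analyst has unlimited time. We also determine the optimal unknown-domain top-$k$ error up to a logarithmic factor.

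## 1 Introduction

Private analysis of search terms, documents or purchases usually has two stages. The first finds a set of items that is safe to publish, and the second solves the task of interest over that set. The first stage is typically a simple procedure, such as the Weighted Gaussian Mechanism (WGM) of Gopi et al. (2020), that keeps items with large noisy counts. Any hard optimization is left for later.

Dick, Joseph, and Raman (2026) analyzed this design for $k$-hitting set, where one seeks $k$ items that intersect as many users as possible. If users hold at most $\Delta$ items, they showed that restricting to the WGM's domain lowers the optimum by $\tilde O(k\sqrt\Delta/\epsilon)$, with no multiplicative loss. Their second stage loses a factor $1-1/e$ and a further $\tilde O(k^{3/2}/\epsilon)$. Their lower bound is $\tilde\Omega(k/\epsilon)$, and they left this gap open, along with a similar gap for top-$k$. The term $\sqrt\Delta$ raises a basic question: could a better first stage avoid it?

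**Our Contributions.** We show that the answer depends on running time. Suppose the domain must contain $k$ items that hit $\gamma\cdot\mathrm{Opt}-k\tau$ users in expectation, and write $L=\ln(1/\delta)$. In the parameter range of Definition 2.4, the smallest possible $\tau$ is as follows.

| | $\gamma<1-1/e$ | $1-1/e<\gamma\le1$ |
|---|---|---|
| No privacy, linear time | $0$ | $0$ |
| Private, unlimited time | $\Theta(L/\epsilon)$ | $\Theta(L/\epsilon)$ |
| Private, polynomial time | $\Theta(L/\epsilon)$ | $\Theta(\sqrt{\Delta L}/\epsilon)$, unless $\mathsf{NP}=\mathsf{RP}$ |

First, we prove the $\Theta(L/\epsilon)$ entries (Section 3). The algorithms output at most $k$ items, so they solve unknown-domain $k$-hitting set outright and close the gap above.

Next, we prove our main result, the lower bound in the last entry (Theorem 4.1). It is tight up to a constant in $k$, $\Delta$, $\epsilon$ and $\delta$, and its threshold $1-1/e$ is sharp. It does not follow from the inapproximability of $k$-hitting set, because the domain may be arbitrarily large and is trivial to find without privacy. We then extend it to arbitrary output formats (Theorem 4.2). A curator who wants error below the $\sqrt\Delta$ rate cannot publish a sketch, a model or synthetic data and leave the optimization to a more powerful analyst.

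Finally, we apply the same tools to two other questions (Section 5). Even for $k=2$, near-linear-time discovery with $\gamma=1$ needs $\tau\ge\Delta^{1/2-o(1)}$ under the Strong Exponential Time Hypothesis (SETH). For top-$k$, the optimal unnormalized missing mass is $\tilde\Theta(k\sqrt{\min\{k,\Delta\}}/\epsilon)$.

### 1.1 Related Work

**DP Domain Discovery.** The closest work is Dick et al. (2026), discussed above. Dick et al. (2025) and Harrison and Manurangsi (2026) study how many items can be released, and Durfee and Rogers (2019) study unknown-domain top-$k$. We know of no earlier computational lower bound for domain discovery.

**DP $k$-Hitting Set.** Over a known universe $\mathcal X$, Gupta et al. (2010) obtain ratio $1-1/e$ with error $O(kL\log|\mathcal X|/\epsilon)$. Ghazi et al. (2024) remove the factor $L$ at every smaller ratio, and Chaturvedi et al. (2023) prove an $\Omega(k\log(\epsilon/\delta)/\epsilon)$ lower bound. Our Algorithm 1 adapts the first two results to unknown domains by adding a stopping option, in the spirit of Durfee and Rogers (2019).

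**Hardness in DP.** Classical hardness results for private release rest on cryptographic assumptions (Dwork et al., 2009; Ullman and Vadhan, 2011), as does the hardness of private coresets (Ghazi et al., 2026). Chen et al. (2026) study computational gaps in private Bayesian estimation. Kamath et al. (2026) study encoder–decoder representations for private covering problems. Our assumptions concern worst-case complexity, and our bound matches an efficient algorithm.

**Techniques.** Lemma 4.3 is the construction of Feige (1998), analyzed for sets of every size up to $k$. Lemmas 4.4 and 4.5 are a mutual-information form of fingerprinting (Tardos, 2008; Bun et al., 2014), with the duplication step of Steinke and Ullman (2016). Combining many instances into one comes from lower bounds for instance compression (Fortnow and Santhanam, 2011). The link between compression and statistical zero knowledge is due to Drucker (2015) and Ball et al. (2020). Our final search procedure follows the self-reduction for selective sets (Selman, 1979).

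## 2 Preliminaries

### 2.1 Notation

Items are bit strings. A dataset $W=\{W_i\}_{i\in[n]}$ is a collection of sets with $|W_i|\le\Delta$. Let $N(x)$ be the number of users holding $x$, $N_{(j)}$ the $j$th largest such count, $N=\sum_i|W_i|$, and $M=|\bigcup_iW_i|$. Define
$$\mathrm{Hits}(W,S)=\sum_i\mathbf 1\{S\cap W_i\ne\emptyset\},\qquad \mathrm{Opt}(W,D,k)=\max_{S\subseteq D,\ |S|\le k}\mathrm{Hits}(W,S),$$
and let $\mathrm{Opt}(W,k)=\mathrm{Opt}(W,\bigcup_iW_i,k)$. Mutual information is measured in nats. Throughout, $\epsilon\in(0,1]$, $\delta\in(0,1/2]$, and
$$L:=\ln(1/\delta),\qquad g:=\lfloor L/(2\epsilon)\rfloor .$$

### 2.2 Differential Privacy

Two datasets are neighbors if one is obtained from the other by adding a user.

**Definition 2.1** (Dwork et al., 2006). An algorithm $\mathcal A$ is *$(\epsilon,\delta)$-DP* if $\mathbb P[\mathcal A(W)\in F]\le e^\epsilon\,\mathbb P[\mathcal A(W')\in F]+\delta$ for all neighbors $W,W'$ and all events $F$.

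If $W$ and $W'$ differ by adding $g$ users, iterating the definition gives
$$\mathbb P[\mathcal A(W)\in F]\le e^{L/2}\,\mathbb P[\mathcal A(W')\in F]+\sqrt\delta/\epsilon, \tag{1}$$
since $\delta\sum_{j<g}e^{j\epsilon}\le\delta e^{g\epsilon}/\epsilon$. Our algorithms extend to users with more than $\Delta$ items by truncating their sets. Their sampling steps can be implemented with exponentially small error, which is absorbed by halving $\delta$.

### 2.3 Private Domain Discovery and Preservation

**Definition 2.2.** An algorithm is *sound* if its output is always a subset of $\bigcup_iW_i$. It is *efficient* if it runs in time polynomial in $k$ and the input length.

**Definition 2.3.** An algorithm $\mathcal A$ is *$(\gamma,\tau)$-preserving* if every dataset with $n\le1/\delta$ users satisfies
$$\mathbb E\,\mathrm{Opt}(W,\mathcal A(W),k)\ge\gamma\cdot\mathrm{Opt}(W,k)-k\tau .$$

Preservation is what a second stage needs. No solution drawn from a domain $D$ can beat $\mathrm{Opt}(W,D,k)$, and the exponential mechanism (McSherry and Talwar, 2007) comes within $O(k\log(|D|+1)/\epsilon)$ of it. For an algorithm that outputs at most $k$ items, preservation is the usual $k$-hitting set guarantee.

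**Definition 2.4.** Parameters $\Delta,\epsilon,\delta$, given as functions of $k$ computable in time $\mathrm{poly}(k)$, are *admissible* if $\Delta,1/\epsilon\le\mathrm{poly}(k)$ and, for all large $k$,
$$e^{-\sqrt\Delta}\le\delta\le\big(\epsilon/(k\Delta)\big)^2 .$$

For admissible parameters, $\Delta\to\infty$ and $\log(\Delta/(\epsilon\delta))=\Theta(L)$. One example is $\Delta=k$, $\epsilon=1$, $\delta=k^{-4}$. There the two rates in the table are $\log\Delta$ and $\sqrt{\Delta\log\Delta}$.

## 3 Private $k$-Hitting Set

### 3.1 The Optimal Error

We begin with unlimited time. The exponential mechanism cannot be run directly over subsets of $\bigcup_iW_i$, because one user can create new candidates. A small weight per selected item makes those candidates negligible.

**Theorem 3.1.** *Let $\lambda=\delta/(6\Delta)$. Output $S\subseteq\bigcup_iW_i$ with $|S|\le k$ with probability proportional to $\lambda^{|S|}e^{\epsilon\,\mathrm{Hits}(W,S)}$. This algorithm is sound, $(\epsilon,\delta)$-DP, and $\big(1,\ \epsilon^{-1}\ln(12\Delta/\delta)\big)$-preserving.*

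The lower bound argument of Dick et al. (2026) shows that this is optimal at every ratio.

**Proposition 3.2.** *For admissible parameters and large $k$, every sound, $(\epsilon,\delta)$-DP, $(\gamma,\tau)$-preserving algorithm has $\tau\ge(\gamma-1/k)g$.*

Both proofs appear in Appendix B.1.

### 3.2 Efficient Algorithms

The same device works inside the greedy algorithm.

> **Algorithm 1: Peeling with a Stopping Option**
>
> **Input:** dataset $W$, size $k$, sampling rate $q$, and $\beta\in(0,1]$.
>
> 1. Form $\widetilde W$ by keeping each user independently with probability $q$. Set $S=\emptyset$ and $\lambda=\beta\delta/(6\Delta)$.
> 2. Repeat at most $k$ times:
>    - Let $H(x)$ count the users of $\widetilde W$ that hold $x$ and are not hit by $S$.
>    - Give STOP weight $1$, and give each item with $H(x)\ge1$ weight $\lambda e^{\beta H(x)}$.
>    - Draw an option with probability proportional to its weight. On STOP, leave the loop. Otherwise add the item to $S$.
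>
> **Output:** $S$.

**Theorem 3.3.** *Algorithm 1 is sound and efficient, and it is $(\epsilon,\delta)$-DP in both of the following settings.*

1. *With $q=1-e^{-\epsilon}$ and $\beta=\ln2$, it is $\big(1-\frac1e-\eta,\ O(\frac{\log(\Delta/\delta)}{\eta\epsilon})\big)$-preserving for every $\eta\in(0,\frac12]$.*
2. *With $q=1$ and $\beta=\frac{\epsilon}{2+2L}$, it is $\big(1-\frac1e,\ O(\frac L\epsilon\log\frac{\Delta}{\epsilon\delta})\big)$-preserving.*

For larger ratios we use noisy thresholding. The bounded noise of Dagan and Kur (2022) removes the extra logarithms in the WGM's guarantee.

**Proposition 3.4.** *For admissible parameters, there is a sound, efficient, $(\epsilon,\delta)$-DP algorithm that is $(1,O(\sqrt{\Delta L}/\epsilon))$-preserving.*

The proofs are in Appendices B.2 and B.3.

## 4 Hardness of Private Domain Discovery

### 4.1 Main Results

Theorem 3.3 gives up a constant fraction of the optimum, and Proposition 3.4 pays $\sqrt\Delta$ per item. Our main result is that every efficient algorithm must do one or the other.

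**Theorem 4.1.** *For every $\gamma\in(1-1/e,1]$ there is $c>0$ such that the following holds for all admissible parameters. If a sound, efficient, $(\epsilon,\delta)$-DP algorithm is $(\gamma,\ c\sqrt{\Delta L}/\epsilon)$-preserving for all large $k$, then $\mathsf{NP}=\mathsf{RP}$.*

One might hope to avoid this by describing the domain implicitly. A *release scheme* consists of an efficient $(\epsilon,\delta)$-DP algorithm that outputs a string $Y$, and an arbitrary function that decodes $Y$ into a set of items $D$. The decoder need not be efficient. Soundness and preservation refer to $D$.

**Theorem 4.2.** *Take $\gamma$ and $c$ as in Theorem 4.1, and any admissible parameters. Suppose a release scheme is $(\gamma,\ c\sqrt{\Delta L}/\epsilon)$-preserving for all large $k$, and either it is sound or it always has $|D|\le ck\Delta$. Then $\mathsf{NP}\subseteq\mathsf{coAM}$, and the polynomial hierarchy collapses.*

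The second alternative covers any analyst who extracts a solution of size $k$ from $Y$. Both theorems hold even if all items are promised to lie in the public universe $[2k\Delta]$.

### 4.2 Proof Outline

We turn the private algorithm into a procedure that discards half of a list of formulas while keeping the satisfiable one. The proof uses three lemmas. The first encodes a formula as a distribution over small user sets.

**Lemma 4.3.** *For every $\eta\in(0,1/2]$ there is an integer $B$ with the following property. Given a formula $\phi$ and $k\ge(2|\phi|)^B$, one can construct in time $\mathrm{poly}(k)$ a set $X$ of at most $Bk$ items and a distribution over sets $V\subseteq X$ with $|V|\le B$, such that:*

1. *Every item lies in $V$ with probability at most $2/k$.*
2. *If $\phi$ is satisfiable, some set of at most $k$ items always intersects $V$.*
3. *Otherwise, $\mathbb P[V\cap T=\emptyset]\ge e^{-(1+4\eta)|T|/k}$ for every $T\subseteq X$ with $|T|\le k$.*

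We encode $\Theta(\Delta)$ formulas on disjoint blocks of items and give each user an independent sample from every block. The bounds in part 3 multiply. Hence no combination of unsatisfiable blocks does much better than $1-1/e$, and a good domain must keep a constant fraction of the satisfiable block.

To stop the algorithm from keeping every block, we perturb the data.

> **Thinning**
>
> **Input:** sets $V_1,\dots,V_m\subseteq X$ of size at most $\Delta$, and $\eta\in(0,1]$.
>
> 1. Draw independent rates $(p_x)_{x\in X}$. With probability $1-\eta$, set $p_x=1$. Otherwise draw $p_x$ from the density $1/(\pi\sqrt{t(1-t)})$ on $(0,1)$.
> 2. Given $p$, draw independent bits $b_{ix}\sim\mathrm{Bernoulli}(p_x)$ for $x\in V_i$.
>
> **Output:** the dataset $W$ with $g$ copies of $\{x\in V_i:b_{ix}=1\}$ for each $i\in[m]$.

Let $Y$ be an algorithm's output on $W$. We measure what it reveals about $X'\subseteq X$ by
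$$J(X'):=\sum_{i=1}^m\ \sum_{x\in V_i\cap X'}I(b_{ix};Y\mid p).$$
The second lemma says that keeping items from a block reveals information about that block.

**Lemma 4.4.** *For every set $D$ determined by $Y$ and every $X'\subseteq X$,*
$$\mathbb E|D\cap X'|\le\sum_{x\in X'}\mathbb P[x\in D\mid p_x=0]+\pi\sqrt{\frac{J(X')}{2\eta}\sum_i|V_i\cap X'|}\,,$$
*where conditioning on $p_x=0$ means running the experiment with that rate set to zero.*

The third says that privacy limits the total over all blocks.

**Lemma 4.5.** *If the algorithm is $(\epsilon,\delta)$-DP with $\delta\le(\epsilon/\Delta)^2$ and $L\ge9$, then $J(X)\le mL$.*

When $m$ is a small multiple of $k\sqrt{\Delta/L}$, these lemmas show that at most half of the blocks can be kept. For Theorem 4.1, we find those blocks by running the algorithm. For Theorem 4.2, we cannot run the decoder. However, $J$ does not involve the decoder, and it can be estimated with an oracle for statistical zero knowledge. The full proofs are in Appendices C.1–C.3.

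## 5 Applying the Thinning Argument

For a sound algorithm and sets of size $|V_i|\le u\le\Delta$, Lemmas 4.4 and 4.5 give
$$\mathbb E|D|\le\pi m\sqrt{uL/(2\eta)}. \tag{2}$$
We record two consequences, proved in Appendix C.4.

### 5.1 Constant $k$

For constant $k$, the mechanism of Theorem 3.1 runs in polynomial time. Scalable algorithms still face the same barrier.

**Theorem 5.1.** *Fix $k\ge2$ and $a\in(0,1/2)$, and let $\epsilon=1$ and $\delta=\Delta^{-2}$. Under randomized SETH, no sound $(\epsilon,\delta)$-DP algorithm that runs in time $O(\ell^{2k/3})$ on inputs of length $\ell$ is $(1,\Delta^{1/2-a})$-preserving for all large $\Delta$.*

### 5.2 Private Top-$k$ Selection

For $|S|\le k$, Dick et al. (2026) define the top-$k$ missing mass by $N\cdot\mathrm{MM}^k(W,S)=\sum_{j\le k}N_{(j)}-\sum_{x\in S}N(x)$.

**Theorem 5.2.** *For admissible parameters, consider the worst-case value of $N\cdot\mathbb E\,\mathrm{MM}^k$ over datasets with $n\le1/\delta$. Its infimum over sound $(\epsilon,\delta)$-DP algorithms is $\Theta(k\sqrt{\Delta L}/\epsilon)$ when $k\ge\Delta$. When $k<\Delta$, it lies between $\Omega(k\sqrt{kL}/\epsilon)$ and $O(kL\sqrt{kL}/\epsilon)$. Efficient algorithms attain both upper bounds.*

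Up to logarithms, the error is thus the minimum of the two terms whose sum appears in the bound of Dick et al. (2026). The $k^{3/2}$ branch agrees with the known-domain lower bound of Steinke and Ullman (2017).

## 6 Future Directions

Two factors of $L$ remain open: one for efficient algorithms at exactly $\gamma=1-1/e$, and one for top-$k$ with $k<\Delta$. In addition, the upper bound that matches Theorem 4.2 publishes a domain, from which a second stage selects a solution using the data. If the analyst must find $k$ items from the release alone, we have no matching efficient algorithm, and the true cost may be larger.

## A Useful Known Results

**Fact A.1** (Label Cover; Arora et al., 1998; Raz, 1998). For every $\rho>0$ there are an integer $\Sigma$ and a polynomial-time map from formulas $\phi$ to left-regular bipartite graphs with a function $\psi_e:[\Sigma]\to[\Sigma]$ on each edge. A labeling $\ell$ satisfies $e=(a,v)$ if $\psi_e(\ell(a))=\ell(v)$. If $\phi$ is satisfiable, some labeling satisfies every edge. Otherwise none satisfies more than a $\rho$ fraction.

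**Fact A.2** (Valiant and Vazirani, 1986). SAT reduces, in randomized polynomial time with one-sided error, to finding the satisfying assignment of a formula that has exactly one.

**Fact A.3.** Given a circuit on uniform input bits and an integer $t$, distinguishing output entropy at least $t+1$ bits from at most $t-1$ bits is in promise-$\mathsf{SZK}$ (Goldreich et al., 1999). Every language decidable in randomized polynomial time with a promise-$\mathsf{SZK}$ oracle lies in $\mathsf{AM}\cap\mathsf{coAM}$ (Mahmoody and Xiao, 2010). If $\mathsf{NP}\subseteq\mathsf{coAM}$, the polynomial hierarchy collapses (Boppana et al., 1987).

**Fact A.4** (Dagan and Kur, 2022). For large $\Delta$ and $\delta\ge e^{-\sqrt\Delta}$, there is an explicit distribution on $(-R,R)$, with $R=O(\sqrt{\Delta L}/\epsilon)$, such that adding independent samples from it to $\Delta$ queries of sensitivity one is $(\epsilon,\delta)$-DP.

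**Fact A.5** (Williams, 2005; Pătraşcu and Williams, 2010). Under randomized SETH, for every $k\ge2$ and $a>0$, no randomized algorithm decides in time $O(\Delta^{k-a})$ whether $k$ of $\Delta$ given subsets of $[\lceil\log^2\Delta\rceil]$ cover that set.

## B Missing Proofs for Section 3

In the privacy proofs, $W'$ is $W$ with an added user $W_0$. Primes denote quantities computed from $W'$, and $P,P'$ are the two output distributions.

### B.1 Proofs of Theorem 3.1 and Proposition 3.2

*Proof of Theorem 3.1.* Let $w(S)=\lambda^{|S|}e^{\epsilon\mathrm{Hits}(W,S)}$, and let $Z$ be the total weight. Every old candidate has $w(S)\le w'(S)\le e^\epsilon w(S)$.

A new candidate has the form $S\cup S_1$, where $S$ is old and $S_1$ is a nonempty subset of $W_0\setminus\bigcup_{i\ge1}W_i$. Its weight is at most $e^\epsilon\lambda^{|S_1|}w(S)$. The new candidates therefore have total weight at most $e^\epsilon((1+\lambda)^\Delta-1)Z\le\delta Z$, and $Z\le Z'\le(e^\epsilon+\delta)Z$. It follows that
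$$P'(F)\le e^\epsilon P(F)+\delta\qquad\text{and}\qquad P(F)\le(e^\epsilon+\delta)P'(F)\le e^\epsilon P'(F)+\delta .$$

For utility, $M\le n\Delta\le\Delta/\delta$ gives $\sum_S\lambda^{|S|}\le\sum_{j\ge0}(\lambda M)^j\le2$. Also $Z\ge\lambda^ke^{\epsilon\mathrm{Opt}(W,k)}$. Hence $\mathbb E\,e^{-\epsilon\mathrm{Hits}(W,S)}\le2\lambda^{-k}e^{-\epsilon\mathrm{Opt}(W,k)}$, and Jensen's inequality completes the proof. ∎

*Proof of Proposition 3.2.* Take $k$ items, each held by its own $g$ users. There are $kg\le1/\delta$ users. An item cannot be output once its users are removed, so by (1) it is output with probability at most $\sqrt\delta/\epsilon\le1/k$. Thus $\gamma kg-k\tau\le g$. ∎

### B.2 Proof of Theorem 3.3

**Privacy.** We follow Gupta et al. (2010) and Ghazi et al. (2024), with an extra term for new items. First suppose $q=1$. We claim that
$$P'(F)\le e^\beta P(F)+\delta,\qquad P(F)\le e^{2\beta(1+L)}P'(F)+\delta. \tag{3}$$

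Compare the two runs after the same history. Until an item of $W_0$ is drawn, the added user multiplies the weight of each available item of $W_0$ by $e^\beta$. That user also makes at most $\Delta$ *new* items available, of total weight at most $\Delta\lambda e^\beta\le\beta\delta$. After an item of $W_0$ is drawn, the runs have the same transition probabilities.

At every step on $W'$, the probability of drawing a new item is at most $\delta$ times that of STOP. Since STOP is drawn at most once, the probability of ever drawing a new item is at most $\delta$.

Consider a transcript $\omega$ without new items. Let $t$ be its first step that draws STOP or an item of $W_0$, with $t=k$ if there is none. Let $Z_j,Z_j'$ be the total weights at step $j$. Then
$$\frac{P'(\omega)}{P(\omega)}=e^{\beta\mathbf 1\{\omega\text{ hits }W_0\}}\prod_{j\le t}\frac{Z_j}{Z'_j}.$$
Since $Z_j'\ge Z_j$, the first inequality in (3) follows.

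For the second, let $h_j$ be the conditional probability, on $W$, that step $j$ draws STOP or an item of $W_0$. As $e^\beta-1\le2\beta$, we have $Z_j'/Z_j\le1+2\beta h_j$. The process
$$\exp\Big(\sum_{j\le u}h_j\Big)\cdot\mathbf 1\{\text{no such draw occurs in the first }u\text{ steps}\}$$
is a nonnegative supermartingale, because $e^h(1-h)\le1$. If $\sum_{j\le t}h_j>1+L$, this process exceeds $e^L$ at time $t-1$. That event has probability at most $\delta$ by the maximal inequality. This proves (3), and with it privacy in setting 2.

In setting 1, condition on whether $W_0$ is sampled. This gives $P'=(1-q)P+qP''$, where $P''(F)\le2P(F)+\delta$ by (3). Therefore
$$e^{-\epsilon}P(F)\le P'(F)\le(1+q)P(F)+\delta\le e^\epsilon P(F)+\delta .$$

**Utility.** Assign STOP the score $H=0$. Let $G$ be the largest gap, over the run, between the best available score and the score drawn. One step has gap at least $u>0$ with probability at most $(M+1/\lambda)e^{-\beta u}$. We have $M\le1/\lambda$, and there are at most $n+1\le1/\lambda$ steps. Hence $\mathbb P[G\ge u]\le2\lambda^{-2}e^{-\beta u}$, and $\mathbb EG=O(\beta^{-1}\log(1/\lambda))$.

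Let $r=\mathrm{Opt}(\widetilde W,k)-\mathrm{Hits}(\widetilde W,S)$ at some step. The best score is at least $r/k$. Drawing an item leaves a deficit of at most $(1-1/k)r+G$, and drawing STOP implies $r\le kG$. So the output satisfies
$$\mathrm{Hits}(\widetilde W,S)\ge(1-1/e)\,\mathrm{Opt}(\widetilde W,k)-kG. \tag{4}$$
This proves the guarantee in setting 2.

In setting 1, $\mathbb E\,\mathrm{Opt}(\widetilde W,k)\ge q\,\mathrm{Opt}(W,k)$. For each fixed $T$, the variable $\mathrm{Hits}(\widetilde W,T)$ is binomial, so
$$\mathbb E\exp\big(\eta\,\mathrm{Hits}(\widetilde W,T)-(e^\eta-1)q\,\mathrm{Hits}(W,T)\big)\le1 .$$
Sum over the at most $(M+1)^k$ possible outputs, apply Jensen's inequality, and use $e^\eta-1\le\eta(1+\eta)$. This gives
$$(1+\eta)q\,\mathbb E\,\mathrm{Hits}(W,S)\ge\mathbb E\,\mathrm{Hits}(\widetilde W,S)-\frac{k\ln(M+1)}{\eta}.$$
Combining this with (4), $q\ge\epsilon/2$ and $M\le\Delta/\delta$ completes the proof. ∎

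### B.3 Proof of Proposition 3.4

Add the noise of Fact A.4 to each count, and output the items whose noisy count is at least $R$. An absent item could never pass this test, so we may regard noise as added to every item of the universe. Neighbors differ in at most $\Delta$ counts, so Fact A.4 gives privacy. Every item with $N(x)\ge2R$ is output. Deleting the other items from an optimal solution loses at most $2kR$ users. ∎

## C Lower Bounds

### C.1 Proof of Lemma 4.3

Let $d=\lceil30/\eta^2\rceil$, and apply Fact A.1 with $\rho=d^{-7}$. Write $A$ for the left side of the graph. Taking disjoint copies preserves both cases of Fact A.1, so for $B$ large enough we may assume that $k':=d|A|$ lies in $[k/(1+\eta),k]$. We also take $B\ge d\Sigma$.

Let $X=[d]\times A\times[\Sigma]$. To sample $V$, choose a right vertex $v$ with probability proportional to its degree. Then choose $d$ independent uniform edges $e_j=(a_j,v)$ at $v$, and a uniformly random function $h:[\Sigma]\to[d]$. Set
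$$V=\{(j,a_j,\alpha):j\in[d],\ \alpha\in[\Sigma],\ h(\psi_{e_j}(\alpha))=j\}.$$
By left-regularity each $a_j$ is uniform, so each item lies in $V$ with probability $1/k'$. This proves part 1.

If a labeling $\ell$ satisfies every edge, take the $k'$ items $(j,a,\ell(a))$. The one with $j=h(\ell(v))$ and $a=a_j$ lies in $V$. This proves part 2.

For part 3, put $t=|T|/k'\le2$. It suffices to show that $\mathbb P[V\cap T=\emptyset]\ge e^{-(1+2\eta)t}$. If $t\le\eta$, a union bound gives probability at least $1-t\ge e^{-t/(1-t)}\ge e^{-(1+2\eta)t}$.

Now suppose $t>\eta$. Let $T_{j,a}=\{\alpha:(j,a,\alpha)\in T\}$ and $K=\sum_j|T_{j,a_j}|$, so that $\mathbb EK=dt$. Say that $j\ne j'$ *clash* if $\psi_{e_j}(T_{j,a_j})$ and $\psi_{e_{j'}}(T_{j',a_{j'}})$ intersect.

Fix $j\ne j'$ and label the graph at random as follows. A left vertex $a$ takes a uniform element of $T_{j,a}$. A right vertex picks a uniform incident edge $e'=(a',v)$ and takes the image under $\psi_{e'}$ of a uniform element of $T_{j',a'}$. Empty sets give arbitrary labels. The expected fraction of satisfied edges is at least
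$$d^{-4}\,\mathbb P[j,j'\text{ clash and }K\le d^2],$$
and it is at most $\rho$. By a union bound and Markov's inequality, some pair clashes with probability at most $d^6\rho+t/d\le3/d$.

If no pair clashes, then $V$ avoids $T$ exactly when each of at most $K$ distinct inputs to $h$ avoids one specified value. This has probability at least $(1-1/d)^K$. By Jensen's inequality,
$$\mathbb P[V\cap T=\emptyset]\ge(1-1/d)^{dt}-\frac3d\ge e^{-t}-\frac4d .$$
Finally, $e^{-t}-e^{-(1+2\eta)t}\ge e^{-2}\eta^2\ge4/d$ for $t\in[\eta,2]$. ∎

### C.2 Proofs of Lemmas 4.4 and 4.5

*Proof of Lemma 4.4.* For $x\in V_i$, let
$$\xi_{ix}(p)=\mathbb P[x\in D\mid p,b_{ix}=1]-\mathbb P[x\in D\mid p,b_{ix}=0].$$
The function $\mathbb P[x\in D\mid p]$ is a polynomial in $p$, and its derivative in $p_x$ is $\sum_{i:x\in V_i}\xi_{ix}(p)$. Integrating from zero and averaging gives
$$\mathbb P[x\in D]\le\mathbb P[x\in D\mid p_x=0]+\sum_{i:x\in V_i}\mathbb E\int_0^1|\xi_{ix}(p_{-x},t)|\,dt,$$
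where $p_{-x}$ denotes the other rates.

On $(0,1)$, the law of $p_x$ has density $\eta/(\pi\sqrt{t(1-t)})$ and total mass $\eta$. By Cauchy–Schwarz, the $i$th summand is
$$\frac\pi\eta\,\mathbb E\Big[\mathbf 1\{p_x<1\}\sqrt{p_x(1-p_x)}\,|\xi_{ix}|\Big]\le\frac\pi{\sqrt\eta}\sqrt{\mathbb E\big[p_x(1-p_x)\xi_{ix}^2\big]}.$$
Given $p$, the variance of $\mathbb P[x\in D\mid p,b_{ix}]$ is $p_x(1-p_x)\xi_{ix}^2$. Data processing and Pinsker's inequality therefore give
$$I(b_{ix};Y\mid p)\ge2\,\mathbb E\big[p_x(1-p_x)\xi_{ix}^2\big].$$
Each summand is thus at most $\pi\sqrt{I(b_{ix};Y\mid p)/(2\eta)}$. Summing over the pairs $(i,x)$ with $x\in V_i\cap X'$ and applying Cauchy–Schwarz proves the lemma. ∎

*Proof of Lemma 4.5.* Fix $p$ and $i$, and let $b_i=(b_{ix})_{x\in V_i}$. These bits are independent, so $\sum_xI(b_{ix};Y)\le I(b_i;Y)$.

Let $P_b$ be the law of $Y$ when $b_i$ is set to $b$. Let $Q$ be its law when the $g$ copies of user $i$ are removed. The other users are independent of $b_i$, so averaging (1) over them gives $P_b(F)\le e^{L/2}Q(F)+1/\Delta$. For the event $F_b=\{y:P_b(y)>2e^{L/2}Q(y)\}$, this implies $P_b(F_b)\le2/\Delta$.

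Define $\bar Q=\frac12Q+2^{-|V_i|-1}\sum_bP_b$. The ratio $P_b/\bar Q$ is at most $4e^{L/2}$ outside $F_b$, and at most $2^{\Delta+1}$ everywhere. Hence
$$I(b_i;Y)\le\max_b\mathrm{KL}(P_b\,\|\,\bar Q)\le\frac L2+\ln4+\frac2\Delta(\Delta+1)\ln2\le L .$$
Average over $p$ and sum over $i$. ∎

### C.3 Proofs of Theorems 4.1 and 4.2

We treat both theorems together. In Theorem 4.1, $Y=D$. Define $\eta$ by $\gamma=1-1/e+7\eta$, take $B$ from Lemma 4.3, and set
$$\theta=\frac{\eta^{3/2}}{16\pi B},\qquad c=\frac{\eta\theta}4,\qquad s=2\Big\lfloor\frac\Delta{2B}\Big\rfloor,\qquad m=\Big\lceil\theta k\sqrt{\Delta/L}\Big\rceil,\qquad J^\star=\frac{\eta^3k^2}{8\pi^2Bm}.$$
Write $\tau=c\sqrt{\Delta L}/\epsilon$. Throughout, $k$ is sufficiently large.

**The experiment.** Given formulas $\phi_1,\dots,\phi_s$ with $k\ge(2|\phi_\sigma|)^B$ for every $\sigma$, proceed as follows.

1. Apply Lemma 4.3 to each formula, using disjoint blocks $X_1,\dots,X_s$. Their union $X$ has at most $k\Delta$ items.
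2. Name the items by a uniformly random injection $X\to[2k\Delta]$.
3. Draw $V_1,\dots,V_m$ independently. Each is the union of one independent sample from every block, so $|V_i|\le sB\le\Delta$.
4. Thin these sets with parameter $\eta$ to obtain $W$. Run the algorithm on $W$ to obtain $Y$, which determines $D$.

The dataset has $n=gm\le k\Delta/\epsilon\le1/\delta$ users, so the preservation guarantee applies. Since $g\ge L/(4\epsilon)$, we also have $k\tau\le\eta n$.

Let $z_\sigma=\mathbb E|D\cap X_\sigma|$. Let $J_\sigma$ be the expectation of $J(X_\sigma)$ over the names and the sets $V_i$.

**Claim C.1.** *If $\phi_{\sigma^\star}$ is the only satisfiable formula in the list, then $z_{\sigma^\star}\ge\eta k$.*

*Proof.* By Lemma 4.3, some set of at most $k$ items in $X_{\sigma^\star}$ meets every $V_i$. Each item has rate one with probability $1-\eta$, so $\mathbb E\,\mathrm{Opt}(W,k)\ge(1-\eta)n$. Preservation gives
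$$\mathbb E\,\mathrm{Opt}(W,D,k)\ge(\gamma-2\eta)n. \tag{5}$$

Now fix $T\subseteq X$ with $|T|\le k$. Apply part 3 of Lemma 4.3 to the independent blocks $\sigma\ne\sigma^\star$, and part 1 to block $\sigma^\star$. This yields
$$\mathbb P[V_i\cap T\ne\emptyset]\le1-e^{-(1+4\eta)}+\frac{2|T\cap X_{\sigma^\star}|}k\le1-\frac1e+2\eta+\frac{2|T\cap X_{\sigma^\star}|}k .$$
There are at most $(e\Delta)^k$ such sets. By Hoeffding's lemma and the sub-Gaussian maximal inequality,
$$\mathbb E\max_T\Big(\frac1m\sum_i\mathbf 1\{V_i\cap T\ne\emptyset\}-\mathbb P[V_1\cap T\ne\emptyset]\Big)\le\sqrt{\frac{k\ln(e\Delta)}{2m}}\le\eta .$$
The last step uses $m\ge\theta k\Delta^{1/4}$, which follows from $L\le\sqrt\Delta$. Thinning only removes items from users, so
$$\mathbb E\,\mathrm{Opt}(W,D,k)\le\Big(1-\frac1e+3\eta+\frac{2z_{\sigma^\star}}k\Big)n .$$
Comparing with (5) proves the claim. ∎

**Claim C.2.** *If $z_\sigma\ge\eta k/2$, then $J_\sigma\ge J^\star$. At most $s/2$ indices have $J_\sigma\ge J^\star/2$.*

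*Proof.* When $p_x=0$, item $x$ does not occur in $W$, so a sound scheme never outputs it. Suppose instead that $|D|\le ck\Delta$. Given the other names, the name of $x$ is uniform over at least $k\Delta$ values and is independent of $Y$. It therefore lies in $D$ with probability at most $c$.

In either case, the first term in Lemma 4.4 averages to at most $cBk\le\eta k/4$ on the block $X_\sigma$. Using $|V_i\cap X_\sigma|\le B$ and Jensen's inequality,
$$z_\sigma\le\frac{\eta k}4+\pi\sqrt{\frac{mBJ_\sigma}{2\eta}} .$$
This gives the first statement.

By Lemma 4.5, $\sum_\sigma J_\sigma\le mL$. Since $m\le2\theta k\sqrt{\Delta/L}$, the number of indices with $J_\sigma\ge J^\star/2$ is at most
$$\frac{2mL}{J^\star}\le\frac{64\pi^2B\theta^2\Delta}{\eta^3}=\frac\Delta{4B}\le\frac s2 .\qquad∎$$

**From a selector to SAT.** A *selector* is a $\mathrm{poly}(k)$-time procedure that takes $s$ formulas as above. If exactly one is satisfiable, then with probability at least $1-1/k^2$ it returns at most $s/2$ of them, including that one.

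A selector finds the satisfying assignment of a formula $\phi$ that has exactly one. Take $k$ to be a sufficiently large polynomial in $|\phi|$. Maintain a list of at most $s/2$ distinct assignments to the first $j$ variables, starting with the empty assignment at $j=0$. Extend each in both ways, form the corresponding restrictions of $\phi$, and pad to $s$ formulas with unsatisfiable ones. Apply the selector and discard any padding. Abort if more than $s/2$ formulas remain.

As long as the list contains the correct prefix, exactly one restriction is satisfiable. So with probability at least $1/2$, the final list contains the satisfying assignment, which can be checked directly. By Fact A.2, SAT reduces to running a selector.

**The selector for Theorem 4.1.** The variables $|D\cap X_\sigma|$ lie in $[0,Bk]$ and can be computed efficiently. The experiment can be sampled in polynomial time up to exponentially small total variation error. Polynomially many repetitions thus estimate every $z_\sigma$ to within $\eta k/4$, with probability at least $1-1/k^2$.

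Keep the indices whose estimate is at least $3\eta k/4$. By Claim C.1 this keeps $\sigma^\star$, and by Claim C.2 it keeps at most $s/2$ indices. Hence $\mathsf{NP}=\mathsf{RP}$. ∎

**The selector for Theorem 4.2.** Let $\Omega$ consist of the names, the sets $V_i$ and the rates $p$. Set $b_{ix}=0$ for $x\notin V_i$. Then
$$J_\sigma=\sum_{i\in[m]}\sum_{x\in X_\sigma}I(b_{ix};Y\mid\Omega).$$

Round every rate to $k$ binary digits. For each fixed $\Omega$, this changes the law of $(b,Y)$ by at most $m\Delta2^{-k}$ in total variation. A change of $\kappa$ in total variation changes the entropy of an $\ell$-bit variable by $O(\kappa\ell+\sqrt\kappa)$. Since $Y$ has polynomial length, rounding changes $J_\sigma$ by $2^{-\Omega(k)}$.

In the rounded experiment, each summand equals
$$H(b_{ix},\Omega)+H(Y,\Omega)-H(b_{ix},Y,\Omega)-H(\Omega),$$
where $H$ is entropy. Circuits constructible in time $\mathrm{poly}(k)$ sample these four variables up to total variation error $2^{-k}$, which again has negligible effect. None of the circuits runs the decoder.

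With the oracle of Fact A.3, we can estimate a circuit's entropy to any inverse-polynomial accuracy. Take polynomially many independent copies of the circuit, query every integer threshold, and divide the largest accepted threshold by the number of copies. This works however the oracle answers outside its promise.

Since $J^\star\ge1/\mathrm{poly}(k)$, we can estimate every $J_\sigma$ to within $J^\star/4$. Keep the indices whose estimate is at least $3J^\star/4$. By Claims C.1 and C.2, this is a selector. So SAT is decidable in randomized polynomial time with a promise-$\mathsf{SZK}$ oracle, and Fact A.3 completes the proof. ∎

### C.4 Proofs of Theorems 5.1 and 5.2

*Proof of Theorem 5.1.* Take an instance of the problem in Fact A.5, and let its $\Delta$ subsets be the items. Put $\tau=\Delta^{1/2-a}$ and $r=\lceil4k\tau\rceil$. For each ground element, create $r$ sets $V_i$, each consisting of the items that cover that element. Then $m=\Delta^{1/2-a+o(1)}$. Thin with $\eta=1/(2k)$ and run the algorithm to obtain $D$. The dataset has $n=gm\le1/\delta$ users.

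Suppose a cover of size $k$ exists. With probability at least $1/2$ all its items have rate one, and then $\mathrm{Opt}(W,k)=n$. If $D$ contains no cover of size at most $k$, then $n-\mathrm{Opt}(W,D,k)\ge r$. By preservation and Markov's inequality, this has conditional probability at most $1/4$. So $D$ contains a cover with probability at least $3/8$.

By (2) and Markov's inequality, $|D|\le\Delta^{1-a+o(1)}$ with probability at least $7/8$. When this bound holds, try all subsets of $D$ of size at most $k$. We find a cover with probability at least $1/4$, which repetition amplifies.

The search takes time $\Delta^{k-ka+o(1)}$. The dataset has length at most $\Delta^{3/2-a+o(1)}$, so building it and running the algorithm take time $\Delta^{k-2ka/3+o(1)}$. This contradicts Fact A.5. ∎

*Proof of Theorem 5.2.* For the lower bounds, let $u=\min\{k,\Delta\}$ and $m_0=\lfloor\sqrt{u/L}/10\rfloor$. If $m_0=0$, the dataset from Proposition 3.2 gives error $\Omega(kL/\epsilon)$, which is $\Omega(k\sqrt{uL}/\epsilon)$.

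Otherwise take $\lfloor k/u\rfloor$ disjoint groups of $u$ items. The total number of items is $k'\in[k/2,k]$. For each group, let $m_0$ of the sets $V_i$ equal that group, so $m=m_0k'/u$. Thin with $\eta=1$. The dataset has $gm\le1/\delta$ users.

By (2), the output has expected size at most $\pi m_0k'\sqrt{L/(2u)}\le k'/4$. Its expected total count is therefore at most $gm_0k'/4$. The top $k$ items include all items, and their expected total count is $gm_0k'/2$. Some dataset thus has expected error at least $gm_0k'/4=\Omega(k\sqrt{uL}/\epsilon)$.

For the upper bound with $k\ge\Delta$, run the algorithm of Proposition 3.4 and return the released items with the $k$ largest noisy counts. The $j$th returned item has count at least $N_{(j)}-2R$. If there is no $j$th item, then $N_{(j)}\le2R$. The error is at most $2kR$.

For $k<\Delta$, run the size-one case of Theorem 3.1, which is efficient, for $k$ rounds. Delete each selected item from the dataset. Use parameters $\epsilon_0=\Theta(\epsilon/\sqrt{kL})$ and $\delta_0=\delta/(2k)$ in each round, so that advanced composition (Dwork et al., 2010) gives $(\epsilon,\delta)$-DP. In round $j$ the largest remaining count is at least $N_{(j)}$, and the expected shortfall is $O(L/\epsilon_0)$. Summing over the rounds gives $O(kL\sqrt{kL}/\epsilon)$. ∎
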